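# Entropy-based Convergence Analysis of Gibbs Sampling with Random Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs sampling is often run in sweeps, with a fresh random order of the coordinates in each sweep. For a strongly log-concave target with coordinate-wise condition number $\kappa$, choosing coordinates independently is known to halve the relative entropy in $O(\kappa)$ sweeps. We show that random permutations do not inherit this guarantee, and that their worst-case exponent is $3/2$. In dimension $n$, they reduce the relative entropy from $H_0$ to $\epsilon$ in $O(\kappa^{3/2}\log(H_0/\epsilon))$ sweeps whenever $\log(n/\epsilon)\le\kappa$, with only logarithmic corrections otherwise. Conversely, on a target of dimension $\mathrm{poly}(\kappa)$ they need $\Omega(\kappa^{3/2})$ sweeps to halve the relative entropy or to mix in total variation. Damping the updates restores linear dependence on $\kappa$ up to a logarithm.

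## 1 Introduction

Sampling from a density $\pi\propto e^{-U}$ on $\mathbb R^n$ is a basic task in Bayesian learning and in inference for graphical models. The Gibbs sampler redraws one coordinate at a time from its conditional distribution. It needs no step size, and each update is often cheap.

The coordinates can be selected in several ways. The *random scan* draws them independently and uniformly. The *random-permutation scan* visits each coordinate once per sweep and reshuffles between sweeps. In both cases we count $n$ updates as one sweep.

Ascolani, Lavenant and Zanella (2024) proved that a random-scan update contracts the relative entropy by the factor $1-1/(\kappa n)$. In optimization, Li and Sun (2026) recently showed that randomly permuted coordinate descent has the same complexity as its independently sampled version. One might therefore expect permuted Gibbs sampling to halve the relative entropy in $O(\kappa)$ sweeps. To our knowledge this question has been open. The available general comparisons between scans use the $\chi^2$ divergence and lose a factor of order $n^2$.

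We answer the question and identify the correct power of $\kappa$. Table 1 places our bounds next to earlier ones.

| Scan | Reference | Error measure | Sweeps to halve the error |
|---|---|---|---|
| Independent | Ascolani et al. (2024) | KL | $O(\kappa)$ |
| Any order | The row above with Gaitonde and Mossel (2024) or Kwon (2026) | $\chi^2$ | $O(n^2\kappa)$ |
| Random permutation | This work | KL | $O(\kappa^{3/2}+\kappa\sqrt\Lambda+\Lambda)$ |
| Random permutation | This work | KL | $\Omega(\kappa^{3/2})$ |
| Random permutation, damped | This work | KL | $O(\kappa\Lambda)$ |

*Table 1: Worst-case bounds under Assumptions 1 and 2. Here $\Lambda=\log(2+n\kappa/H)$, where $H$ is the current relative entropy.*

We make three contributions.

1. We prove an entropy contraction bound for a randomly permuted sweep. It has order $\kappa^{-3/2}$ whenever the relative entropy is at least $ne^{-\kappa}$.

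2. We construct a target that attains this order. On it, the random scan mixes in $O(\kappa\log\kappa)$ sweeps, while random permutations need $\Omega(\kappa^{3/2})$ sweeps from the same start. The same exponent governs exact coordinate minimization.

3. We show that a damped update, which still preserves $\pi$, removes the extra factor $\sqrt\kappa$.

Two points drive the proofs. For the upper bound, we track the relative entropy left after observing the visited coordinates exactly and the others through Gaussian noise. This quantity is stable on average over the next coordinate. For the lower bound, the first few updates of each sweep make long moves that transfer the gradient of $U$ onto the updated coordinates. The sweep cannot return to them.

## 2 Related Work

**Gibbs Sampling and Scan Order.** Roberts and Sahu (1997) compared scan orders, including random permutations, for Gaussian targets. He et al. (2016), Gaitonde and Mossel (2024) and Kwon (2026) compared deterministic and random scans up to polynomial factors in $n$. The closest result is the entropy contraction theorem of Ascolani et al. (2024), which Power (2026) extended to non-uniform selection probabilities. Both concern independently selected coordinates. We use the former theorem and its triangular transport argument.

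**Random Permutations in Optimization.** Cyclic coordinate descent can be of order $n^2$ times slower than randomized coordinate descent (Sun and Ye 2021). Random permutations were studied for quadratics by Lee and Wright (2019), Sun, Luo and Ye (2020), and Kim, Lee and Yun (2025). Li and Sun (2026) treated smooth strongly convex functions through the Moreau envelope. Our potential is an entropic counterpart of the gap between a function and its envelope.

**Localization and Smoothing.** Conditioning on a Gaussian observation underlies the proximal sampler (Lee, Shen and Tian 2021; Chen et al. 2022) and localization schemes (Chen and Eldan 2022). Our damped update is a one-coordinate proximal sampler step. Our hard target is a maximum of successively activated convex pieces, a device going back to Nemirovski and Yudin (1983), smoothed as in Nesterov (2005).

## 3 Preliminaries

Let $\pi\propto e^{-U}$, where $U:\mathbb R^n\to\mathbb R$ is continuously differentiable. We write $x_{-i}$ for all coordinates but the $i$-th, $\mathcal N_h$ for the centered Gaussian law with covariance $hI$, and $\mathcal W_2$ for the quadratic Wasserstein distance. The *potential* of a density is its negative logarithm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

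**Definition 1 (Random-permutation Gibbs sampler).** The kernel $P_i$ redraws $x_i$ from $\pi(\cdot\mid x_{-i})$. A sweep draws a fresh uniform permutation $\sigma$ and applies $P_\sigma=P_{\sigma(1)}\cdots P_{\sigma(n)}$. The law after $s$ sweeps is $\rho_s$.

**Assumption 1.** For each $i$, the derivative $\partial_iU$ is $L_i$-Lipschitz in $x_i$.

**Assumption 2.** The function $U(x)-\frac1{2\kappa}\sum_iL_ix_i^2$ is convex.

**Assumption 3.** For each $i$, $U$ is $(L_i/\kappa_c)$-strongly convex in $x_i$, where $1\le\kappa_c\le\kappa$.

Assumption 2 implies Assumption 3 with $\kappa_c=\kappa$.

**Example 1 (Gaussian targets).** If $U(x)=x^\top Ax/2$ and $A\succ0$ has unit diagonal, we can take $\kappa=1/\lambda_{\min}(A)$ and $\kappa_c=1$.

**Example 2 (Bayesian logistic regression).** If $U(x)=\sum_j\log(1+e^{-\langle a_j,x\rangle})+\lambda\|x\|^2/2$, we can take $L_i=\lambda+\frac14\sum_ja_{ji}^2$ and $\kappa=\max_iL_i/\lambda$.

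**Definition 2 (Damped update).** The kernel $\widetilde P_i$ draws $Z\sim N(x_i,1/L_i)$ and then redraws $x_i$ from the density proportional to $\pi(t\mid x_{-i})e^{-L_i(t-Z)^2/2}$. This is the posterior of $x_i$ given $(x_{-i},Z)$, so $\widetilde P_i$ preserves $\pi$.

The next lemma collects the entropy inequalities that we need.

**Lemma 1.** *Let $\nu\propto e^{-V}$ on $\mathbb R^k$, where $V$ is $\alpha$-strongly convex and $b$-smooth in each coordinate. Let $P_i^\nu$ be its Gibbs kernels and $\nu_i$ its one-dimensional marginals. For all probability measures $\omega,\omega'$:*

*(a) $\mathrm{KL}(\omega\|\nu)\le\frac b\alpha\sum_i\mathrm{KL}(\omega\|\omega P_i^\nu)$.*

*(b) $\sum_i\mathrm{KL}(\omega_i\|\nu_i)\le\frac b\alpha\mathrm{KL}(\omega\|\nu)$.*

*(c) $\mathcal W_2^2(\omega,\nu)\le\frac2\alpha\mathrm{KL}(\omega\|\nu)$.*

*(d) $\mathrm{KL}(\omega*\mathcal N_h\|\nu*\mathcal N_h)\le\mathrm{KL}(\omega\|\nu)/(1+\alpha h)$.*

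*(e) $\mathrm{KL}(\omega'*\mathcal N_1\|\nu*\mathcal N_1)\le\mathrm{KL}(\omega\|\nu)+\frac12\mathcal W_2^2(\omega,\omega')$. This part holds for every probability measure $\nu$.*

**Remark 1.** Part (a) is the main functional inequality of Ascolani et al. (2024). Part (c) is Talagrand's inequality (Otto and Villani 2000), and part (d) is the forward-step bound of Chen et al. (2022). Part (b) is a subadditivity inequality of the kind studied by Carlen and Cordero-Erausquin (2009). Part (e) is an instance of shifted composition (Altschuler and Chewi 2023). Appendix B.1 includes proofs of (b) and (e).

The following one-dimensional stability estimate controls the effect of redrawing a coordinate. It is proved in Appendix B.2.

**Lemma 2.** *Let $p,p',q$ be densities on $\mathbb R$ with $\mathrm{KL}(p\|q)<\infty$. Suppose $q$ has a convex $1$-smooth potential and $p'$ is a mixture of densities with convex $2$-smooth potentials. Suppose also that*
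$$\mathrm{KL}(p\|p')\le\delta,\qquad\mathcal W_2^2(p,p')\le2k\delta .$$
*Put $\gamma=\mathrm{KL}(p\|q)-\mathrm{KL}(p*\mathcal N_1\|q*\mathcal N_1)$. Then for every $M\ge1$,*
$$\mathrm{KL}(p'\|q)\le\mathrm{KL}(p\|q)+C\big(\gamma+(k+M)\delta+e^{-M/12}\big).\tag{1}$$

## 4 Main Results

We first give the contraction bounds and then show that their exponent is optimal.

### 4.1 Upper Bound for Random Permutations

Write $\Lambda(H)=\log(2+n\kappa/H)$ and $K(H)=\kappa_c+\Lambda(H)$. Appendix C proves the following theorem.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $H=\mathrm{KL}(\rho\|\pi)\in(0,\infty)$. Then*
$$\mathbb E_\sigma\,\mathrm{KL}(\rho P_\sigma\|\pi)\le\Big(1-\frac{c}{\kappa\sqrt{K(H)}+K(H)}\Big)H.\tag{2}$$
*Consequently, if $H_0=\mathrm{KL}(\rho_0\|\pi)>\epsilon>0$, then $\mathrm{KL}(\rho_T\|\pi)\le\epsilon$ for*
$$T\ge C\big(\kappa\sqrt{K(\epsilon)}+K(\epsilon)\big)\log(H_0/\epsilon).\tag{3}$$
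*For damped updates,*
$$\mathbb E_\sigma\,\mathrm{KL}(\rho\widetilde P_\sigma\|\pi)\le\Big(1-\frac{c}{\kappa\Lambda(H)}\Big)H.\tag{4}$$

**Remark 2.** Since $\kappa_c\le\kappa$, (3) gives $O(\kappa^{3/2}\log(H_0/\epsilon))$ sweeps when $\log(n/\epsilon)\le\kappa$. No warm start is needed. The extra factor $\sqrt{\kappa_c}$ reflects conditionals that are much wider than $L_i^{-1/2}$, and damping removes those wide conditionals.

### 4.2 Lower Bound for Random Permutations

Appendix D proves the matching lower bound.

**Theorem 4.** *For every $\kappa\ge C$ there are a dimension $n\le\kappa^C$, a target satisfying Assumptions 1 and 2, and an initial law with $n\le\mathrm{KL}(\rho_0\|\pi)\le\kappa^C$, such that*
$$\mathrm{KL}(\rho_s\|\pi)>\tfrac12\mathrm{KL}(\rho_0\|\pi)\quad\text{and}\quad\|\rho_s-\pi\|_{\rm TV}\ge\tfrac12\qquad\text{for all }s\le c\kappa^{3/2}.$$

**Remark 3.** Together, the theorems show that halving a relative entropy $H\ge ne^{-\kappa}$ takes $\Theta(\kappa^{3/2})$ sweeps in the worst case. On the instance of Theorem 4, Lemma 1(a) and Pinsker's inequality show that the random scan reaches total variation $1/10$ in $O(\kappa\log\kappa)$ sweeps. Thus the two mixing times are separated by a power of $\kappa$.

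At zero temperature, a Gibbs update minimizes $U$ exactly along one coordinate. Appendix E derives the following consequence.

**Corollary 5.** *Under Assumptions 1 and 2, exact coordinate minimization with random permutations needs $\Theta(\kappa^{3/2})$ sweeps in the worst case to halve $\mathbb E\,U-\min U$.*

**Remark 4.** The hard instance uses moves that are about $\kappa$ times longer than $|\partial_iU|/L_i$. It therefore gives no lower bound for coordinate gradient steps of size $1/L_i$.

## 5 Conclusion

For smooth strongly log-concave targets, reshuffling changes the worst-case dependence of Gibbs sampling on the coordinate-wise condition number from $\kappa$ to $\kappa^{3/2}$. Damping restores linear dependence up to a logarithm.

Two questions remain. We do not know whether the logarithm in (2) is necessary when $H<ne^{-\kappa}$. We also have not determined the exponent for the global condition number, which is much larger than $\kappa$ in our construction.

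---

# Appendix

## A Definitions and Notation

Suppose $A,B$ are generated from $X$ by a fixed Markov kernel. We write $D_\rho(A)$ for the relative entropy between the laws of $A$ under $X\sim\rho$ and under $X\sim\pi$. The conditional version $D_\rho(A\mid B)$ averages over $B$ under $\rho$. It is nonnegative and satisfies
$$D_\rho(A,B)=D_\rho(B)+D_\rho(A\mid B).$$

Let $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use $\mathrm{Hel}^2\le\mathrm{KL}$ and the variational inequality
$$\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f.\tag{5}$$
The inequality $x^2\le2y^2+2(x-y)^2$ also gives
$$\mathbb E_Pf\le2\mathbb E_Qf+2M\,\mathrm{Hel}^2(P,Q)\qquad\text{if }0\le f\le M.\tag{6}$$

Finally, let $U$ be $\mu$-strongly convex and $L$-smooth with minimum $U_*$, and let $\pi_\beta\propto e^{-\beta U}$. Comparison with Gaussian integrals gives
$$\mathbb E_{\pi_\beta}e^{(1-a)\beta(U-U_*)}\le\big(L/(a\mu)\big)^{n/2}\qquad(0<a<1).\tag{7}$$
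For a convex function satisfying Assumption 1, we may take $L=\sum_iL_i$ (Nesterov 2012).

## B Necessary Lemmas

### B.1 Proof of Lemma 1(b) and 1(e)

For (b), we reverse the direction of the transport used by Ascolani et al. (2024). We may assume that $d\omega/d\nu$ is continuous and bounded away from $0$ and $\infty$. Indeed, every law of finite relative entropy is a weak limit of such laws with converging relative entropies, and the left side of (b) is lower semicontinuous.

Let $\Phi$ be the Knothe–Rosenblatt map from $\nu$ to $\omega$. Its component $\Phi_i$ depends on $x_1,\dots,x_i$ and is increasing and continuously differentiable in $x_i$. Moreover, $\nu(x)=\omega(\Phi(x))\prod_i\partial_i\Phi_i(x)$. For $X\sim\nu$, put
$$A_i=\mathbb E\big[\partial_iV(X)(\Phi_i(X)-X_i)-\log\partial_i\Phi_i(X)\big],\qquad B_i=\mathbb E(\Phi_i(X)-X_i)^2.$$
These are finite because the log-densities involved grow at most quadratically. Strong convexity gives
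$$\mathrm{KL}(\omega\|\nu)=\mathbb E\Big[V(\Phi(X))-V(X)-\sum_i\log\partial_i\Phi_i(X)\Big]\ge\sum_i\Big(A_i+\frac\alpha2B_i\Big).$$

For $t\in(0,1]$, let $\nu^{i,t}$ be the law obtained by replacing only $X_i$ with $(1-t)X_i+t\Phi_i(X)$. A change of variables in $x_i$, coordinate smoothness and concavity of the logarithm give
$$0\le\mathrm{KL}(\nu^{i,t}\|\nu)\le tA_i+bt^2B_i/2.$$
Letting $t\to0$ shows that $A_i\ge0$. At $t=1$ the $i$-th marginal is $\omega_i$, so
$$\mathrm{KL}(\omega_i\|\nu_i)\le A_i+\frac b2B_i\le\frac b\alpha\Big(A_i+\frac\alpha2B_i\Big).$$
Summing over $i$ proves (b).

For (e), couple $X\sim\omega$ and $X'\sim\omega'$ optimally. Let $\widetilde X\sim\nu$, and let $\zeta$ be an independent standard Gaussian. By the chain rule and convexity, the divergence of $(X,X'+\zeta)$ from $(\widetilde X,\widetilde X+\zeta)$ is at most $\mathrm{KL}(\omega\|\nu)+\frac12\mathbb E\|X-X'\|^2$. Now discard the first components. ∎

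### B.2 Proof of Lemma 2

Let $P$ and $P'$ be the laws of $(X,Z)$, where $Z=X+\zeta$, under $X\sim p$ and $X\sim p'$. Let $q(x\mid z)$ be the posterior under the prior $q$. Define $Q$ and $Q'$ by keeping the $Z$-marginals of $P$ and $P'$ and drawing $X$ from $q(\cdot\mid Z)$. Then $\gamma=\mathrm{KL}(P\|Q)$. The chain rule and Lemma 1(e) give
$$\mathrm{KL}(p'\|q)\le\mathrm{KL}(p\|q)+k\delta+\mathrm{KL}(P'\|Q').\tag{8}$$

Both $\mathrm{Hel}^2(P,P')$ and $\mathrm{Hel}^2(Q,Q')$ are at most $\delta$. The triangle inequality gives
$$\eta:=\mathrm{Hel}^2(P',Q')\le3\gamma+6\delta.$$
Let $r=dP'/dQ'=p'(x\mid z)/q(x\mid z)$. Considering $r\le e$ and $r>e$ separately shows that
$$r\log r-r+1\le8(\sqrt r-1)^2+r(\log r-1)_+.$$
With $\psi=\min\{(\log r-1)_+,M\}$, it follows that
$$\mathrm{KL}(P'\|Q')\le8\eta+\mathbb E_{P'}\psi+\mathbb E_{P'}(\log r-1-M)_+.\tag{9}$$

*The bounded term.* Put $g(z)=\int(e^\psi-1)q(x\mid z)\,dx$. Since
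$$e^\psi-1\le(r/e-1)_+\le\min\{r,(\sqrt r-1)^2\},$$
we have $0\le g\le1$ and $\mathbb E_{P'}g(Z)\le\eta$. By (5) and (6),
$$\mathbb E_P\psi\le\gamma+\mathbb E_Pg(Z)\le\gamma+2\eta+2\delta.$$
Another use of (6) gives
$$\mathbb E_{P'}\psi\le2\gamma+4\eta+(4+2M)\delta.\tag{10}$$

*The tail term.* Let $\varphi$ be the standard normal density. A density with mode $b$ and a $1$-strongly convex, $j$-smooth potential lies between $\varphi(0)e^{-j(x-b)^2/2}$ and $\sqrt j\,\varphi(x-b)$. This applies to $q(\cdot\mid z)$ with $j=2$ and to each mixture component of $p'(\cdot\mid z)$ with $j=3$. If $b(z)$ is the mode of $q(\cdot\mid z)$, we obtain
$$\log r\le1+(x-b(z))^2.$$
The map $b$ is the proximal map of $-\log q$, so $z\mapsto z-b(z)$ is $1$-Lipschitz.

Couple $X\sim p$ and $X'\sim p'$ optimally, and put $Z=X+\zeta$ and $Z'=X'+\zeta$. Applying Lemma 1(c) given $Z$ produces $\widetilde X\sim q(\cdot\mid Z)$ with $\mathbb E(X-\widetilde X)^2\le2\gamma$. Then
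$$|X'-b(Z')|\le|X'-X|+|X-\widetilde X|+|\widetilde X-b(Z)|.$$
We have $v_+\le12e^{v/12}$ for all $v$, and the density bound gives $\mathbb Ee^{(\widetilde X-b(Z))^2/4}\le2$. Hence
$$\mathbb E_{P'}(\log r-1-M)_+\le6k\delta+6\gamma+\mathbb E\big(3(\widetilde X-b(Z))^2-M\big)_+\le6k\delta+6\gamma+24e^{-M/12}.$$
Combining this with (8)–(10) proves (1). ∎

## C Proof for the Upper Bound

We prove Theorem 3. Rescale the coordinates so that every $L_i=1$. We treat both samplers at once. Each update redraws $X_i$ from its conditional law under $\pi$ given a variable $A_i$, and we choose parameters $k,h$ as follows.

- For Gibbs updates, $A_i=X_{-i}$, $k=\kappa_c$, and $h\in[1,\kappa]$ is chosen below.
- For damped updates, $A_i=(X_{-i},Z)$ and $k=h=1$.

In both cases the potential of $\pi(\cdot\mid A_i)$ is $(1/k)$-strongly convex and $2$-smooth. Let $\rho^i$ be the law after updating $i$, and put $d_i=\mathrm{KL}(\rho\|\pi)-\mathrm{KL}(\rho^i\|\pi)$. Data processing gives $\mathrm{KL}(\rho^i\|\pi)\le D_\rho(A_i)$, so
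$$D_\rho(X_i\mid A_i)\le d_i.\tag{11}$$

**The potential.** Let $Y=X+\sqrt h\,\zeta$, with fresh standard Gaussian noise. For a set $R$ of coordinates not yet visited, define
$$O_R=(X_{R^c},Y_R),\qquad\Gamma_R(\rho)=D_\rho(X\mid O_R)=\mathrm{KL}(\rho\|\pi)-D_\rho(O_R).$$
Then $\Gamma_\emptyset=0$, and Lemma 1(d) gives
$$\Gamma_{[n]}(\rho)\ge\frac h{\kappa+h}\mathrm{KL}(\rho\|\pi)\ge\frac h{2\kappa}\mathrm{KL}(\rho\|\pi).\tag{12}$$

Under $\pi$, the potential of $X_R$ given $O_R$ is $(1/h)$-strongly convex and $(1+1/h)$-smooth in each coordinate. Applying Lemma 1(b) and then Lemma 1(a) conditionally gives
$$\sum_{i\in R}D_\rho(X_i\mid O_R)\le(h+1)\Gamma_R(\rho)\le(h+1)^2\sum_{i\in R}D_\rho(X_i\mid X_{-i},Y_i)\le4h^2\sum_{i\in R}d_i.\tag{13}$$
For damped updates, the last step is (11). For Gibbs updates, it also uses
$$D_\rho(X_i\mid X_{-i},Y_i)\le D_\rho(X_i,Y_i\mid X_{-i})=D_\rho(X_i\mid X_{-i}).$$

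**Stability under one update.** Fix $i\in R$ and let $O'=(X_{R^c},Y_{R\setminus i})$. It has the same law under $\rho$ and $\rho^i$. Therefore
$$\Gamma_R(\rho)-\Gamma_{R\setminus i}(\rho^i)=d_i+D_{\rho^i}(X_i\mid O')-D_\rho(Y_i\mid O').\tag{14}$$

Given $O'$, let $p,p',q$ be the laws of $X_i$ under $\rho,\rho^i,\pi$. We check the hypotheses of Lemma 2.

By Prékopa's theorem, $q$ is log-concave. It is also a mixture of the densities $\pi(\cdot\mid x_{-i})$. Each function $e^{t^2/2}\pi(t\mid x_{-i})$ is log-convex, and mixtures preserve log-convexity. Thus the potential of $q$ is $1$-smooth.

The variable $X_i$ is independent of $O'$ given $A_i$. Hence $p$ and $p'$ are mixtures of $\rho(\cdot\mid A_i)$ and $\pi(\cdot\mid A_i)$ with the same mixing law. Let $\delta$ be the conditional mean, given $O'$, of the divergence between these components. Convexity and Lemma 1(c) give $\mathrm{KL}(p\|p')\le\delta$ and $\mathcal W_2^2(p,p')\le2k\delta$. By (11), $\mathbb E\delta\le d_i$.

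Since $h\ge1$, the quantity $\gamma$ in Lemma 2 satisfies
$$\mathbb E\gamma\le D_\rho(X_i\mid O')-D_\rho(Y_i\mid O')=D_\rho(X_i\mid O_R).$$
Averaging (1) over $O'$ and substituting in (14) now gives
$$\Gamma_R(\rho)-\Gamma_{R\setminus i}(\rho^i)\le C\big(D_\rho(X_i\mid O_R)+(k+M)d_i+e^{-M/12}\big).$$
For $i$ uniform in $R$, (13) turns this into
$$\Gamma_R(\rho)-\mathbb E_i\Gamma_{R\setminus i}(\rho^i)\le C(h^2+k+M)\,\mathbb E_id_i+Ce^{-M/12}.\tag{15}$$

**Summing over the sweep.** Condition on the order chosen so far. The current law is then fixed, and the next coordinate is uniform in $R$, so (15) applies at every step. The differences of $\Gamma$ telescope, and so do the entropy decrements $d_i$. Let $\mathcal D$ be the expected decrease of relative entropy over the sweep. With (12), we obtain
$$\frac{hH}{2\kappa}\le C(h^2+k+M)\mathcal D+Cne^{-M/12}.$$
Choose $M=12\log(e+4Cn\kappa/H)=O(\Lambda(H))$. The last term is at most $H/(4\kappa)$, and so
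$$\mathcal D\ge\frac{c\,hH}{\kappa(h^2+k+\Lambda(H))}.$$
Taking $h=k=1$ proves (4). Taking $k=\kappa_c$ and $h=\min\{\sqrt{K(H)},\kappa\}$ proves (2).

By convexity, (2) also bounds the divergence of the law averaged over $\sigma$. While this divergence exceeds $\epsilon$, we have $K(H)\le K(\epsilon)$. Iterating proves (3). ∎

## D Proof for the Lower Bound

We prove Theorem 4. Let $1/\tau$ be a sufficiently large power of $101$, and put
$$m=\tau^{-20},\quad n=606m,\quad\mu=10^{-4}\tau^2,\quad\Delta=100\tau,\quad B=5/\tau,$$
$$u_s=\frac1{606\mu}-s\Delta,\qquad T=\Big\lfloor\frac{u_0}{100\Delta}\Big\rfloor=\Big\lfloor\frac1{606\tau^3}\Big\rfloor.$$
Thus $\mu nu_0=m$ and $u_T\ge0.99u_0$. We will show that, with high probability, every coordinate is still at least $u_s-1/m$ after sweep $s\le T$.

### D.1 The Target

Divide the coordinates into six pools of size $101m$, and identify each pool with a vector space over $\mathbb F_{101}$. Choose distinct hyperplanes $V_1,\dots,V_{2T+1}$, with $V_p$ in pool $p\bmod6$. Each has $m$ elements, and two in the same pool share $m/101$ elements.

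Set $N_p=m$ for odd $p$ and $N_p=\tau m$ for even $p$, and put $a_p=4m/N_p$. For $1\le p\le2T$, define
$$y_p=u_{\lceil p/2\rceil}\mathbf 1+a_{p+1}\mathbf 1_{V_{p+1}},\qquad G_p=\mu\langle y_p,\mathbf 1\rangle,\qquad c_p=G_pa_p-\frac{G_p^2}{2N_p}.$$
Then $0.99m\le G_p\le1.01m$ and $c_p\ge0.87G_pa_p$. Let
$$W_p(x)=\max\Big\{\langle w,x\rangle-\tfrac12\|w\|^2:\ w\in[0,B]^{V_p},\ \textstyle\sum_jw_j=G_p\Big\},$$
where $w$ is zero outside $V_p$. This function is convex and $1$-smooth, its gradient is the maximizer $w$, and $W_p(x+t\mathbf 1)=W_p(x)+G_pt$. Lagrange duality gives
$$W_p(x)=\min_\theta\Big\{G_p\theta+\sum_{j\in V_p}\phi(x_j-\theta)\Big\},\qquad\phi(v)=\max_{0\le t\le B}(tv-t^2/2)\le\tfrac12v_+^2.\tag{16}$$
An optimal threshold $\theta$ satisfies $w_j=\min\{(x_j-\theta)_+,B\}$ and $\phi(x_j-\theta)\ge w_j^2/2$.

We use three properties of $W_p$ at a vector $z$ with maximizer $w$ and threshold $\theta$.

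- **(W1)** If $N\ge\tau m$ coordinates of $V_p$ equal $v$, then $W_p(z)\ge G_pv-G_p^2/(2N)$. If $z\le v$ on $V_p$, then $W_p(z)\le G_pv-G_p^2/(2m)$.
- **(W2)** Changing coordinates outside the support of $w$ cannot decrease $W_p$. Setting the coordinates in $J\subseteq V_p$ to values at most $\theta$ decreases $W_p$ by at least $\frac12\sum_{j\in J}w_j^2$.
- **(W3)** If $z\le a_p+1/2$ on $V_p$ and $W_p(z)\ge c_p$, then $\theta>1$.

For (W1), use uniform weights and $\|w\|^2\ge G_p^2/m$. For (W2), keep $w$ fixed in the maximum or $\theta$ fixed in (16). For (W3), $\theta\le1$ would imply $w_j\ge z_j-1$ on $V_p$, and hence $W_p(z)\le G_p(a_p/2+3/4)<c_p$.

Define the *pieces* and their smoothed maximum by
$$F_p(x)=W_p(x)-\mu\langle y_p,x\rangle-c_p,$$
$$U(x)=\frac\mu2\|x\|^2+\max_\lambda\Big\{\sum_p\lambda_pF_p(x)-\frac\Theta2\|\lambda\|^2\Big\},\qquad\Theta=2TB^2,$$
where $\lambda$ ranges over probability vectors. Each $F_p$ is invariant under translation along $\mathbf 1$. It satisfies $|\partial_iF_p|\le B$ and $\|\nabla F_p\|_1\le3m$.

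As a function of $(F_p)_p$, the smoothed maximum is convex, nondecreasing and $(1/\Theta)$-smooth, with gradient $\lambda$. Hence $U$ is $\mu$-strongly convex, with coordinate smoothness at most $\mu+1+2TB^2/\Theta\le3$.

The target is $\pi\propto e^{-\beta U}$ with $\beta=m^3$. It satisfies Assumptions 1 and 2 with $L_i=3\beta$ and $\kappa=3/\mu$. Note that $T\asymp\kappa^{3/2}$. The initial law $\rho_0$ is uniform on $\xi^0+[-1/m,1/m]^n$, where $\xi^0=u_0\mathbf 1+4\cdot\mathbf 1_{V_1}$.

### D.2 A High-Probability Event

When coordinate $i$ is updated, let $\hat x$ be the current state with $x_i$ replaced by its conditional mode. Call piece $p$ *active* at this step if $\lambda_p(\hat x)>0$. The optimality condition for $\lambda$ then gives $F_p(\hat x)\ge F_q(\hat x)-\Theta$ for all $q$. The mode satisfies
$$\sum_p\lambda_p\big[\mu(\hat x_i-y_{p,i})+\partial_iW_p(\hat x)\big]=0.\tag{17}$$
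In particular, $|\hat x_i|\le B/\mu$. Let $\xi_j$ be the mode used at the latest update of coordinate $j$, starting from $\xi=\xi^0$.

In each sweep, let $I_1,I_2,I_3$ be the first three consecutive windows of steps, of lengths $\tau n$, $2\tau n$ and $\tau n$. We identify a window with the coordinates it updates. Let $E_s$ be the union of the three windows of sweep $s$, and put $E_0=\emptyset$. Statements about sets or pieces with indices out of range are omitted below.

Let $\mathcal G$ be the event that the following two conditions hold during the first $T$ sweeps.

1. Every draw is within $1/m$ of its mode.
2. In every sweep $s$, each window $I$ satisfies
$$\Big|\sum_{j\in I}v_j-\frac{|I|}n\sum_jv_j\Big|\le\tau^2m$$
for the following vectors $v$: all indicators of $V_p\cap V_q$ (including $p=q$), the indicator of $V_{2s-1}\setminus E_{s-1}$, and the squared entries of $\nabla W_{2s-2}(\xi)$ at the start of the sweep.

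By Gaussian comparison, a given draw violates the first condition with probability at most $2\sqrt{3/\mu}\,e^{-m\mu/2}$. The vectors in the second condition lie in $[0,B^2]^n$ and are determined before the permutation is drawn. Hoeffding's (1963) inequality for sampling without replacement bounds each failure probability by $2e^{-c\tau^8m}$. There are $\mathrm{poly}(1/\tau)$ conditions in all, so $\Pr(\mathcal G)\ge0.9$.

We work on $\mathcal G$ from now on. In particular,
$$|V_p\cap E_s|\le5\tau m,\qquad|V_p\cap V_q\cap E_s|\le\tau m/10\quad(p\ne q).\tag{18}$$
Immediately before or after a step, $|F_p(\hat x)-F_p(\xi)|\le2B^2/\mu+3$. Since $\Theta+4B^2/\mu+6\le\tau^2m$, at both times
$$p\text{ active}\quad\Longrightarrow\quad F_p(\xi)\ge F_q(\xi)-\tau^2m\quad\text{for all }q.\tag{19}$$

### D.3 The Trajectory

During sweep $s$, write $z=\xi-u_s\mathbf 1$ and $e_p=W_p(z)-c_p$.

**Lemma 6.** *On $\mathcal G$, every sweep $s\le T$ has the following properties.*

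*(i) The active pieces lie in $\{2s-2,2s-1,2s\}$ during $I_1$, in $\{2s-1,2s\}$ during $I_2\cup I_3$, and in $\{2s\}$ afterwards.*

*(ii) Each mode $\hat x_i$ lies between the smallest and the largest value of $y_{p,i}$ among the active pieces.*

*(iii) At the end of the sweep, $0\le e_{2s}\le102\tau m$.*

*Proof.* We use induction over the steps. Every estimate used to verify a step relies only on the assertions for earlier steps.

**Step 1: Positions.** By (i) and (ii), or by the initial condition, $0\le z_j\le2\Delta$ outside the five disjoint sets
$$V_{2s-3}\cap E_{s-1},\quad V_{2s-2}\cap E_{s-1},\quad V_{2s-1},\quad V_{2s}\cap E_s,\quad V_{2s+1}.\tag{20}$$
On the listed subset of $V_p$, we have $0\le z_j\le a_p+2\Delta$. The induction hypothesis also gives three finer facts.

- On $V_{2s-1}$ we have $z\le4+\Delta$. Equality holds at coordinates outside $E_{s-1}$ that have not yet been updated in sweep $s$.
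- A coordinate of $V_{2s}$ exceeds $2\Delta$ only if it was already updated in sweep $s$ while piece $2s-1$ was active.
- On $V_{2s+1}$ we have $z\le4$.

By (18), $\sum_jz_j\le2\Delta n+12m+40m\le60m$. Translation invariance gives
$$F_p(\xi)+\mu u_s\sum_jz_j=e_p+\mu(u_s-u_{\lceil p/2\rceil})\sum_jz_j-\mu a_{p+1}\sum_{j\in V_{p+1}}z_j.$$
For every $p$, the last two terms have total magnitude at most $60m\mu(u_0/100+4/\tau)\le m/100$. Call $p$ *near* if $2s-2\le p\le2s+1$. For near $p$, the bound improves to $60m\mu(\Delta+4/\tau)\le\tau m/40$. Thus, by (19), an active piece $p$ satisfies
$$e_p\ge e_q-m/10\ \text{ for all }q,\qquad e_p\ge e_q-\tau m/10\ \text{ if $p$ and $q$ are near}.\tag{21}$$

**Step 2: One of the pieces $2s-1$ and $2s$ stays high.** By (W1), we always have
$$e_{2s-1}\le G_{2s-1}\Delta\le101\tau m,\qquad e_{2s+1}\le0.$$
During the three windows, at least $(1-10\tau)m$ coordinates of $V_{2s-1}$ equal $4+\Delta$. In that period, (W1) gives
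$$e_{2s-1}\ge99\tau m-6\tau m=93\tau m.$$

We claim that piece $2s$ is active at some step $t_1$ of $I_2$. Otherwise, only piece $2s-1$ is active throughout $I_2$. Before its last step, at least $1.9\tau m$ coordinates of $V_{2s}$ then equal $4/\tau$. By (W1), $e_{2s}\ge m/(5\tau)$. This contradicts (21), because $e_{2s-1}\le101\tau m$.

Just before step $t_1$, (21) gives $e_{2s}\ge92\tau m$. By (W3), the maximizer of $W_{2s}$ is supported where $z_j>1$. These coordinates have already been updated, so they stay fixed until the sweep ends. By (W2), $e_{2s}$ does not fall below its value just before $t_1$ during the rest of the sweep. Therefore
$$\max\{e_{2s-1},e_{2s}\}\ge92\tau m\quad\text{throughout the sweep}.\tag{22}$$

**Step 3: Only the pieces $2s-2$, $2s-1$ and $2s$ can be active.** Piece $2s+1$ is excluded by (21), (22) and $e_{2s+1}\le0$.

Suppose $p$ is not near. Then $V_p$ meets at most one of the sets in (20), and that set's index has the same parity as $p$. By (18) and the intersection size $m/101$, at most $N_p/10$ coordinates of $V_p$ exceed $2\Delta$. Taking $\theta=2\Delta$ in (16) gives
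$$e_p\le2\Delta G_p+0.2ma_p-0.87G_pa_p\le-2m.$$
By (21) and (22), piece $p$ is inactive.

**Step 4: Piece $2s-2$ is inactive after $I_1$.** By (iii) for the preceding sweep and the shift by $\Delta$, we initially have $0\le e_{2s-2}\le203\tau m$. By (W3), its threshold exceeds $1$. Its maximizer $w$ is therefore supported on at most $5\tau m$ coordinates, and $\|w\|^2\ge G_{2s-2}^2/(5\tau m)$. On $\mathcal G$,
$$\sum_{j\in I_1}w_j^2\ge\tau\|w\|^2-\tau^2m\ge m/6.$$
Every coordinate of $V_{2s-2}$ updated in this sweep receives a value $z_j\le\Delta<1$. By (W2), $e_{2s-2}\le203\tau m-m/12<0$ at all times after $I_1$. The piece is then excluded by (21) and (22).

**Step 5: Piece $2s-1$ is inactive after $I_3$.** Consider the state just before $t_1$. By (W3), the threshold of $W_{2s-1}$ exceeds $1$. The coordinates at the maximal height $4+\Delta$ have the largest weight, which is at least $G_{2s-1}/m\ge0.99$. On $\mathcal G$, at least $0.9\tau m$ of them are updated in $I_3$.

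From $t_1$ on, every update in $V_{2s-1}$ sets $z_j=0$. By (W2), at all times after $I_3$ the value $e_{2s-1}$ is at least $0.4\tau m$ below its value just before $t_1$. At that earlier time, (21) gave $e_{2s-1}\le e_{2s}+0.1\tau m$, and $e_{2s}$ remains at least as large as it was then. Thus $e_{2s-1}\le e_{2s}-0.3\tau m$, and (21) excludes piece $2s-1$. This proves (i).

**Step 6: The location of the mode.** Since $\partial_iW_p\ge0$, equation (17) gives the upper bound in (ii).

Suppose $\hat x_i<y_{p,i}$ for every active $p$. Then (17) requires $\partial_iW_p(\hat x)>0$ for some active $p$, so $i\in V_p$. By (21) and (22), $e_p\ge91\tau m$, which implies $W_p(\hat x-u_s\mathbf 1)\ge c_p$. Step 1 and the upper bound just proved show that $\hat x-u_s\mathbf 1\le a_p+1/2$ on $V_p$. Now (W3) and $\partial_iW_p(\hat x)>0$ give $\hat x_i>u_s+1$. But $y_{p,i}\le u_s+\Delta$ on $V_p$, a contradiction. This proves (ii).

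**Step 7: The end of the sweep.** Step 2 gives the lower bound in (iii). By (W3), the final maximizer of $W_{2s}$ is supported on coordinates that were updated while piece $2s-1$ was active. Let $t_2$ be the last step at which that piece was active. The supporting coordinates have not changed since $t_2$. By (W2), the final value of $e_{2s}$ is at most its value just after $t_2$. By (21), that value is at most $101\tau m+\tau m/10$. This proves (iii). ∎

### D.4 Entropy and Total Variation

We have $U_*\le U(0)\le0$. On the support of $\rho_0$, every $F_p$ is at most $6m$, so
$$U\le\frac{\mu n}2(u_0+5)^2+6m\le0.51mu_0.$$
Also, $\int e^{-\beta(U-U_*)}\le(C/(\beta\mu))^{n/2}\le(2/m)^n$. Therefore
$$\mathrm{KL}(\rho_0\|\pi)\le\beta(0.51mu_0-U_*).\tag{23}$$
The right side is polynomial in $1/\tau$, because $U(x)\ge\frac\mu2\|x\|^2+F_1(0)-B\|x\|_1-\Theta/2$.

On $\mathcal G$, after sweep $T$ all coordinates are at least $0.99u_0-1/m$. Step 1 and Lemma 6(iii) give $F_{2T}(\xi)\ge-m$. The final state therefore satisfies $U\ge0.48mu_0$. Apply (5) and (7) with $a=0.1$ and $L=3n$ to obtain
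$$\mathrm{KL}(\rho_T\|\pi)\ge0.81\beta(0.48mu_0-U_*)-\frac n2\log\frac{30n}\mu.$$
Since $\beta=m^3$ and $U_*\le0$, this exceeds both $n$ and half the right side of (23).

By (7) and Markov's inequality, $\pi(U\ge0.48mu_0)\le0.1$. The same set has probability at least $0.9$ under $\rho_T$, so $\|\rho_T-\pi\|_{\rm TV}\ge0.8$.

Relative entropy and total variation are nonincreasing along the chain, so these lower bounds hold for all $s\le T$. Finally, given a large $\kappa$, take the smallest admissible $\tau$ with $3/\mu\le\kappa$. Then $T\ge c\kappa^{3/2}$, and both $n$ and the initial relative entropy are at most $\kappa^C$. ∎

## E Proof for Coordinate Minimization

We prove Corollary 5. For the lower bound, minimize the function $U$ of Appendix D starting from $\xi^0$. Every update equals its mode, so Lemma 6 applies unchanged. The estimates of Appendix D.4 show that, after $T$ sweeps, the expected gap is at least $0.9\cdot0.48/0.51>1/2$ times the initial gap.

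For the upper bound, fix $x_0$ with $U(x_0)>U_*$. Apply (2) with $\kappa_c=\kappa$ to $\pi_\beta\propto e^{-\beta U}$ and the initial law $N(x_0,I/\beta)$. As $\beta\to\infty$, the initial relative entropy satisfies $H/\beta\to U(x_0)-U_*$, and so $\Lambda(H)\to\log2$.

By strong convexity, each conditional mode is continuous in the other coordinates, and the conditional law concentrates at its mode. For every order $\sigma$, the output of the Gibbs sweep thus converges in probability to the output $x_\sigma$ of exact coordinate minimization. Divide (2) by $\beta$, and bound its left side from below using (5), (7) and Fatou's lemma. Letting $\beta\to\infty$ and then $a\to0$ gives
$$\mathbb E_\sigma U(x_\sigma)-U_*\le(1-c\kappa^{-3/2})(U(x_0)-U_*).$$
Iterating completes the proof. ∎
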